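# Consistency of the ladle estimator in growing dimension, with the exact boundary for Gaussian principal components

Claude

*Autonomous unpublished manuscript*

## Summary

The ladle estimator determines the rank of a matrix by adding the bootstrap variability of the sample eigenvectors to the sample eigenvalues. It is known to be consistent for a fixed matrix under a nondegenerate bootstrap central limit theorem. We study the unmodified estimator when the rank is fixed but the dimension $p$ and the signal may change with the sample size $n$. For general candidate matrices whose noise eigenvectors favour no fixed direction, we give conditions for consistency in probability that involve no limit law for the bootstrap. For the Gaussian principal component model with $p\to\infty$, $p=O(n)$ and an upper bound on the largest signal, we find the exact boundary of consistency. The smallest signal eigenvalue that the estimator recovers is of order
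$$\Big(\frac{\log p}{n}\Big)^{1/3}+\Big(\frac pn\Big)^{1/2}+\frac{p\log n}{n\log\log n},$$
and the constants are explicit. In particular, in this model the estimator fails for every fixed nonzero signal when $p$ is proportional to $n$.

*Some key words*: Bootstrap; Ladle estimator; Order determination; Phase transition; Principal component analysis; Sliced inverse regression.

## 1. Introduction

Many methods of dimension reduction require the rank $d$ of a $p\times p$ matrix $M$, of which only an estimate $\hat M$ is available. In principal component analysis, $M$ is the signal part of the variance matrix,
$$\operatorname{var}(X)=M+\sigma^2I_p. \tag{1}$$
In sliced inverse regression (Li, 1991), it is the variance of the conditional mean of the standardized predictor given the response.

Ye & Weiss (2003) observed that the span of the leading $k$ sample eigenvectors becomes unstable under the bootstrap once $k$ exceeds $d$. Luo & Li (2016) combined this instability with the scree plot to form the ladle estimator. Their Theorem 2 gives its consistency for fixed $p$ and $M$. It assumes asymptotic linearity of $\hat M$, a bootstrap central limit theorem with nonsingular covariance, and that bounds in probability carry over to expectations.

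Later theory for growing dimension concerns other procedures. Radojičić & Virta (2025) showed that predictor augmentation (Luo & Li, 2021) can fail when $p$ is proportional to $n$, and corrected it for fixed, distinct signal eigenvalues. Chandak & Yun (2026) and Li et al. (2026) compare eigenvectors from independent parts of the sample, as do Zhang et al. (2025) for functional data. The ladle compares dependent samples, and does so for about $p/\log p$ values of $k$ at once. El Karoui & Purdom (2016), Yu et al. (2022), Ding et al. (2023) and Xie (2026) describe how resampling weights distort the spectrum of a large covariance matrix, and the idea that the largest weights can govern the leading eigenvalues comes from this literature. We know of no consistency theorem for the ladle itself in growing dimension.

We extend the theorem of Luo & Li (2016) in two steps. Theorem 2 replaces their assumptions by consistency of the matrix estimates and a condition on the sampling distribution of the eigenvectors. It allows $p$ to grow, provided that the noise eigenvalues are flat enough. Theorem 3, the main result, treats (1) with normal data, fixed $d$, $p\to\infty$, $p=O(n)$ and an upper bound on the largest signal. It gives an explicit index such that the probability of selecting $d$ tends to one when the index stays above one, and to zero when it stays below one. Since the distribution changes with $n$, consistency means convergence in probability throughout; we do not claim the almost sure conditional form stated by Luo & Li for fixed $p$.

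The proofs and supporting lemmas are in the Appendix.

## 2. Ladle estimator in growing dimension

Let $S$ be a sample of $n$ independent observations from a distribution $F$. The distribution, the dimension $p\ge2$ and the positive semidefinite matrix $M=M(F)$ may depend on $n$, but the rank $d$ does not. Let $\hat M$ and $M^*$ be the symmetric matrices obtained by evaluating $M(\cdot)$ at the empirical distributions of $S$ and of a bootstrap sample of size $n$.

Write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue, and put $\lambda_i=\lambda_i(M)$ and $\hat\lambda_i=\lambda_i(\hat M)$. Let $\hat B_k=(\hat v_1,\ldots,\hat v_k)$ and $B_k^*$ contain the leading $k$ eigenvectors of $\hat M$ and $M^*$, and let $\hat P_k$ and $P_k^*$ be the projections onto their spans. Eigenvectors of a repeated eigenvalue are drawn uniformly from the eigenspace, independently on each occasion. Let $P$ be the projection onto the range of $M$, and let $Q=I-P$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

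Let $q=p-1$ if $p\le10$ and $q=\lfloor p/\log p\rfloor$ otherwise, and suppose that $d\le q$. Put $V_0=0$ and
$$V_k=1-|\det(\hat B_k^TB_k^*)|.$$
Let $f_n^0(k)$ be the average of $V_k$ over $n$ bootstrap samples. The ladle estimator $\hat d$ minimizes, over $k=0,\ldots,q$,
$$g_n(k)=\frac{f_n^0(k)}{A_n}+\frac{\hat\lambda_{k+1}}{L_n},\qquad A_n=1+\sum_{i=0}^qf_n^0(i),\qquad L_n=1+\sum_{i=0}^q\hat\lambda_{i+1}.$$
This is Definition 1 of Luo & Li (2016). Our comparisons rest on the identity
$$A_n\{g_n(k)-g_n(d)\}=f_n^0(k)-f_n^0(d)+(A_n/L_n)(\hat\lambda_{k+1}-\hat\lambda_{d+1}). \tag{2}$$
For fixed $p$ and $M$, the factor $A_n/L_n$ does not affect consistency. In growing dimension it determines the balance between the two sources of information.

## 3. Characterization of the eigenvector variability beyond the true rank

We use two alternative assumptions on the sample eigenvectors, for fixed and growing dimension respectively, and one on the estimation error.

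*Assumption* 1. The distribution $F$ is fixed, and for $d<k\le q$ every weak limit point of the laws of $\hat P_k$ has no atoms.

*Assumption* 2. We have $p\to\infty$ and $\log p=o(n)$. There are constants $C,a>0$ such that, for all unit vectors $u$ with $Mu=0$ and all $1\le j\le q-d$,
$$E\sum_{i=d+1}^{d+j}(u^T\hat v_i)^2\le C(j/p)^a.$$

*Assumption* 3. With the convention $\lambda_0=1$,
$$\|\hat M-M\|+\|M^*-M\|=o_P(\lambda_d),\qquad 1+\operatorname{tr}M=O(q\lambda_d).$$

Assumptions 1 and 2 do not involve the bootstrap. Assumption 2 holds when $p$ grows as stated and the law of $\hat M$ is invariant under signed permutations of an orthonormal basis of the null space of $M$. Indeed, $E\{Q(\hat P_{d+j}-\hat P_d)Q\}$ is then a multiple of $Q$ with trace at most $j$. For fixed $F$, Assumption 3 says only that $\hat M$ and $M^*$ are consistent.

The first two assumptions of Luo & Li (2016) imply our Assumptions 1 and 3. Under them, $n^{1/2}(\hat M-M)$ converges in law to a matrix $G$ with a density. Since $\hat P_k$ commutes with $\hat M$, any joint limit point has the form $(P+R,G)$, where $R$ is a projection of rank $k-d$ in the null space and $RGQ=QGR$. For a given $R$, this equation has probability zero.

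Our assumptions cover more cases. A nonsingular normal limit is impossible when $\hat M$ is positive semidefinite, because $u^T(\hat M-M)u\ge0$ for null vectors $u$. In contrast, Assumption 1 holds for any consistent $\hat M$ whose law is invariant under rotations of the null space, since $R$ is then uniformly distributed.

**Theorem 1.** *Let $b_0=1-(1-e^{-1})^{1/4}=0.108\ldots$.*

(i) *Under Assumption 1, $f_n^0(k)$ is bounded away from zero in probability for $d<k\le q$.*

(ii) *Under Assumption 2, $\min_{q/2\le k\le q}f_n^0(k)\ge b_0-o_P(1)$. If also $\|\hat P_d-P\|+\|P_d^*-P\|=o_P(1)$, then*
$$\min_{d<k\le q}f_n^0(k)\ge b_0-o_P(1).$$

The constant $b_0$ does not depend on the model or on the candidate matrix. It arises because a bootstrap sample contains about a fraction $1-e^{-1}$ of the observations, which limits the information it carries about a direction selected by noise.

## 4. Consistency of the ladle estimator and its boundary

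We measure the decline of the noise eigenvalues by
$$\Delta_n=q(\hat\lambda_{d+1}-\hat\lambda_{q+1})/L_n.$$

**Theorem 2.** *Suppose that Assumption 3 holds.*

(i) *Under Assumption 1, $\operatorname{pr}(\hat d=d)\to1$.*

(ii) *Under Assumption 2, if $\hat M$ is positive semidefinite, then*
$$\operatorname{pr}(\hat d\ne d,\ \Delta_n\le1/10)\to0,\qquad \operatorname{pr}(\hat d=d,\ \Delta_n\ge10)\to0.$$

(iii) *Under Assumption 2, the estimator $\tilde d=\max\{k\le q:f_n^0(k)\le1/10\}$ satisfies $\operatorname{pr}(\tilde d=d)\to1$, whatever the size of $\Delta_n$.*

Part (ii) shows that a bound on $\Delta_n$ is both sufficient and, up to the constant, necessary. Part (iii) supplies a cut-off for the proposal of Ye & Weiss (2003).

For model (1) we can dispense with Assumption 3 and locate the boundary exactly. As in Luo & Li (2016), take $\hat M=\hat\Sigma-\lambda_p(\hat\Sigma)I$, where $\hat\Sigma$ is the variance matrix of the empirical distribution. Define
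$$\gamma=\frac pn,\quad \ell_n=\frac{\log n}{\log\log n},\quad c_n=\gamma^{1/2}\ell_n,\quad \bar c_n=\max(2^{1/2},c_n),$$
$$t_j=\frac{\lambda_j}{\sigma^2\gamma^{1/2}},\qquad \kappa_n=4+\frac{1+\operatorname{tr}M}{q\sigma^2\gamma^{1/2}}.$$
Let
$$\rho(t)=\Big(\frac{t^2-2}{t^2-1}\Big)^{1/2}\quad(t>2^{1/2}),\qquad \beta(t)=t+\frac1t-2\quad(t>1),$$
both functions being zero for smaller $t$. For $k=0,\ldots,d$, put
$$m_k=1-\prod_{j\le k}\rho(t_j),\qquad G_n(k)=m_k+\beta(t_{k+1})/\kappa_n.$$
The function $G_n$ is a deterministic counterpart of the ladle plot. Its first term represents the eigenvector variability, and its second the height of the next eigenvalue above the noise. The index that decides consistency is
$$\Gamma_n=\min\Big\{\frac{t_d}{\bar c_n},\ \min_{0\le k<d}\frac{G_n(k)}{G_n(d)}\Big\}.$$

**Theorem 3.** *Let $X$ be normal with variance (1), where $\sigma^2>0$ and $d\ge1$ are fixed. Suppose that $p\to\infty$, $p=O(n)$ and $\lambda_1=O(1+\gamma\ell_n)$.*

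(i) *If $\liminf\Gamma_n>1$, then $\operatorname{pr}(\hat d=d)\to1$.*

(ii) *If $\limsup\Gamma_n<1$, then $\operatorname{pr}(\hat d=d)\to0$.*

The signal eigenvalues may be equal, may vanish as $n$ grows, and may be of different orders. The dimension may diverge arbitrarily slowly. Within the stated setting, only the critical case $\Gamma_n\to1$ is left undecided.

## 5. Applications to principal components and sliced inverse regression

The first corollary gives the order of the boundary.

**Corollary 1.** *In the setting of Theorem 3, let $r_n=(n^{-1}\log p)^{1/3}+\gamma^{1/2}+\gamma\ell_n$. There are constants $C_1,C_2>0$, depending only on $d$, $\sigma^2$ and the bound on $\lambda_1$, such that $\operatorname{pr}(\hat d=d)$ tends to zero if $\lambda_d\le C_1r_n$ and to one if $\lambda_d\ge C_2r_n$.*

Call $\lambda^\circ$ a sharp threshold if $\operatorname{pr}(\hat d=d)$ tends to one when $\liminf\lambda_d/\lambda^\circ>1$, and to zero when $\limsup\lambda_d/\lambda^\circ<1$.

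**Corollary 2.** *In the setting of Theorem 3, the following are sharp thresholds:*

(i) *$\sigma^2\gamma\ell_n$, if $\lambda_1,\ldots,\lambda_d$ are fixed;*

(ii) *$\{\sigma^4\log p/(2n)\}^{1/3}$, if $d=1$ and $p^3=o(n\log^2p)$;*

(iii) *$\sigma^2\max(t_0\gamma^{1/2},\gamma\ell_n)$, if $d=1$ and $n\log^2p=o(p^3)$, where $t_0\approx2.14$ solves $1-\rho(t)=\beta(t)/4$.*

By (i), for fixed signals the ladle remains consistent up to dimension $(\lambda_d/\sigma^2)\,n\log\log n/\log n$, and fails beyond it.

The three terms of $r_n$ have different causes. The cube root comes from balancing an eigenvalue term linear in the signal against a variability inversely quadratic in it. The square root is the scale of the spectral phase transition (Baik et al., 2005; Paul, 2007). A sample eigenvalue leaves the noise at $t=1$, so on this scale the ladle needs a single signal about $2.14$ times stronger. The last term comes from the bootstrap. Some observations are drawn about $\ell_n$ times, and each creates a spurious signal of size $\sigma^2\gamma\ell_n$.

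For sliced inverse regression the limit on $p$ is lower, because most noise eigenvalues are exactly zero.

**Corollary 3.** *Let $X\sim N(0,I_p)$, with $p\to\infty$ and $p\ell_n=o(n)$. Suppose that the first $d\ge1$ coordinates of $X$ and the slice label $Y$ have a fixed joint law and are independent of the other coordinates. Suppose that there are finitely many slices, at least $d+2$, all of positive probability, and that $M=\operatorname{var}\{E(X\mid Y)\}$ has rank $d$. For the sliced inverse regression estimate, $\operatorname{pr}(\hat d=d)$ tends to one if $p^2/(n\log p)\to0$, and to zero if $p^2/(n\log p)\to\infty$. The estimator $\tilde d$ is consistent in both cases.*

## Appendix

### A.1. Preliminary inequalities

The singular values of $\hat B_k^TB_k^*$ are the cosines of the principal angles between the two spans, and $e_k=\|(I-\hat P_k)P_k^*\|_F^2$ is the sum of the squared sines. Hence, for every unit vector $y$ in the span of $\hat B_k$,
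$$1-V_k\le\|P_k^*y\|,\qquad 1-V_k\le\prod_{j\le k}\|P_k^*\hat v_j\|,\qquad 1-e_k\le(1-V_k)^2\le\exp(-e_k). \tag{A1}$$
The middle bound is Hadamard's inequality. In particular, $V_k\le e_k$.

If $\Pi,\Pi'$ project onto the leading $k$ eigenvectors of symmetric matrices $A,A'$, then (Yu et al., 2015, Theorem 2)
$$\|(I-\Pi)\Pi'\|_F\le\frac{2k^{1/2}\|A-A'\|}{\lambda_k(A)-\lambda_{k+1}(A)}. \tag{A2}$$
We write $E^*$ for expectation given $S$ and the sample eigenvectors.

### A.2. Proofs of Theorems 1 and 2

**Lemma 1.** *Let $T$ be a function of $S$, and $T^*$ a function of one bootstrap sample, each possibly using its own independent randomization. Suppose that both lie in the unit ball of a Euclidean space, and that $\langle T,t\rangle\ge0$ and $E\langle T,t\rangle\le\delta$ for every possible value $t$ of $T^*$, where $0<\delta<1$. Let $\alpha_n=1-(1-1/n)^n$. For $\alpha_n^{1/2}<b\le1$,*
$$\operatorname{pr}(E^*\langle T,T^*\rangle\ge b)\le2^{1/2}\delta^{(b^2-\alpha_n)/4}.$$

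*Proof.* For a law $\mathcal L$ of $S$, let $\mathcal L^*$ be the induced law of $T^*$, and let $\mathcal L_0=F^n$. We first show that the Kullback–Leibler divergences satisfy
$$\mathrm{KL}(\mathcal L^*\|\mathcal L_0^*)\le\alpha_n\mathrm{KL}(\mathcal L\|\mathcal L_0), \tag{A3}$$
a form of Shearer's inequality (Chung et al., 1986).

By the chain rule, $\mathrm{KL}(\mathcal L\|\mathcal L_0)=\sum_i k_i$, where $k_i$ is the mean divergence from $F$ of the law of observation $i$ given its predecessors. By convexity, conditioning on fewer predecessors cannot increase this quantity. The marginal on an index set $\mathcal I$ therefore has divergence at most $\sum_{i\in\mathcal I}k_i$. Given the resampled indices, $T^*$ depends only on such a marginal, and each index is drawn with probability $\alpha_n$. Data processing and convexity give (A3).

Let the event in the lemma have probability $\pi>0$, and let $\tilde E$ denote expectation given that event. Put $U=\tau T+\xi$, with $\xi$ independent standard normal and $\tau^2=\log(1/\delta)$. Let $\mathcal L_u$ be the law of $S$ given the event and $U=u$. Given the event, the mutual information between $S$ and $U$ is at most $\tilde E\,\mathrm{KL}\{N(\tau T,I)\|N(0,I)\}\le\tau^2/2$. Thus
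$$\tilde E\,\mathrm{KL}(\mathcal L_U\|\mathcal L_0)\le\tau^2/2+\log(1/\pi).$$
The variational formula for the divergence and Jensen's inequality give
$$\begin{aligned}\tilde E\,\mathrm{KL}(\mathcal L_U^*\|\mathcal L_0^*)&\ge b\tau\tilde E\langle T^*,U\rangle-\log\int\tilde E\,e^{b\tau\langle t,U\rangle}\mathcal L_0^*(dt)\\&\ge b^2\tau^2/2-\log(1+e^{b\tau^2}\delta/\pi).\end{aligned}$$
Here we used $\tilde E\langle T^*,U\rangle\ge b\tau$, and $e^{ax}\le1+e^ax$ for $0\le x\le1$. Since $e^{b\tau^2}\delta\le1$, (A3) yields $(b^2-\alpha_n)\tau^2/2\le\log(2/\pi^2)$. ∎

*Proof of Theorem 1.* Hoeffding's inequality gives $\max_{k\le q}|f_n^0(k)-E^*V_k|=o_P(1)$, so it suffices to bound $E^*V_k$.

(i) Take the tensor powers $T=(k^{-1/2}\hat P_k)^{\otimes r}$ and $T^*=(k^{-1/2}P_k^*)^{\otimes r}$. For any $h>0$ we may use
$$\delta=\sup_\Pi\operatorname{pr}(\|\hat P_k-\Pi\|_F\le h)+\{1-h^2/(2k)\}^r,$$
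where $\Pi$ ranges over projections of rank $k$. By Assumption 1 and compactness, $\limsup\delta$ can be made arbitrarily small by choosing $h$ and then $r$. Since the mean of the squared cosines is at least their product, $\langle T,T^*\rangle\ge(1-V_k)^{2r}\ge1-2rV_k$. Lemma 1 with $b=0.9$ shows that $E^*V_k>1/(20r)$ with limiting probability arbitrarily close to one.

(ii) Let $R_j=\hat P_{d+j}-\hat P_d$ and $R_j^*=P_{d+j}^*-P_d^*$. Put $T_j=j^{-1/2}QR_jQ$ and $T_j^*=j^{-1/2}R_j^*$. By Assumption 2, Lemma 1 applies with $\delta=C(j/p)^a$.

Fix $\epsilon>0$ and $b\in((1-e^{-1})^{1/2},1)$. Let $j$ range over the integers $\lceil(1+\epsilon)^i\rceil\le q-d$, $i\ge0$. The bounds of Lemma 1 sum to $O\{(q/p)^{a'}\}=o(1)$ for some $a'>0$. Thus, with probability tending to one, $E^*\langle T_j,T_j^*\rangle<b$ throughout this grid.

Given $k>d$, choose $j$ in the grid with $j\le k-d\le(1+\epsilon)j$. Let
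$$\chi=\|(I-\hat P_d)P\|_F+\|(I-\hat P_d)P_d^*\|_F\le2d^{1/2}.$$
Then $\operatorname{tr}(R_jP_d^*)\le\chi^2$ and $\|R_j-QR_jQ\|_F\le2\chi$. Average the square of the first bound in (A1) over $y=\hat v_{d+1},\ldots,\hat v_{d+j}$, and write $P_k^*=P_d^*+R_j^*+(P_k^*-P_{d+j}^*)$. This gives
$$(1-V_k)^2\le j^{-1}\operatorname{tr}(R_jP_k^*)\le\langle T_j,T_j^*\rangle+\epsilon+(\chi^2+2\chi)j^{-1/2}.$$
The last term vanishes uniformly over $k\ge q/2$. Under the additional hypothesis, its conditional mean is $o_P(1)$ uniformly over $k>d$. Apply Jensen's inequality, and let $\epsilon\downarrow0$ and $b\downarrow(1-e^{-1})^{1/2}$. ∎

*Proof of Theorem 2.* By (A2) and Assumption 3, $\hat P_d-P$ and $P_d^*-P$ tend to zero in probability. Hence $Ef_n^0(d)=EV_d\to0$, and (iii) follows from Theorem 1.

In (i), $1\le A_n\le p$ and $L_n\to1+\operatorname{tr}M$ in probability, so $g_n(d)=o_P(1)$. Every other $g_n(k)$ is bounded away from zero in probability, by the eigenvalue term if $k<d$ and by Theorem 1 if $k>d$.

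In (ii), Theorem 1 gives $b_0-o_P(1)\le A_n/q\le1+o(1)$. By Weyl's inequality, $L_n=O_P(q\lambda_d)$ and, if $d\geq1$, $\hat\lambda_d-\hat\lambda_{d+1}=\{1+o_P(1)\}\lambda_d$. Thus (2) is positive for all $k<d$ with probability tending to one. If $\Delta_n\le1/10$, then (2) is at least $b_0-1/10-o_P(1)$ for all $k>d$. If $\Delta_n\ge10$, then at $k=q$ it is at most $1-10b_0+o_P(1)$, and $10b_0>1$. ∎

### A.3. The Gaussian model

Divide the data by $\sigma$, and use the eigenvectors of $M$ as coordinates. The variance becomes $\Sigma=\operatorname{diag}(\Sigma_1,I)$, where $\Sigma_1=\operatorname{diag}(1+\theta_j)_{j\le d}$ and $\theta_j=\lambda_j/\sigma^2$. Let $\hat\Sigma$ and $\Sigma^*$ now denote the rescaled sample and bootstrap variances, and put $\mu_i=\lambda_i(\hat\Sigma)$. Then $\hat\lambda_i=\sigma^2(\mu_i-\mu_p)$.

It suffices to argue along subsequences on which $c_n$, $\kappa_n$, $\theta_j$, $t_j$, $t_j/t_{j+1}$ for $j<d$, and the ratios in $\Gamma_n$ all converge in $[0,\infty]$.

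Let $w$ be the vector of bootstrap counts, and let $N=n-1$. Diagonalize $\operatorname{diag}(w)-ww^T/n$ on the orthogonal complement of the vector of ones. By normality, for one bootstrap sample we may write
$$\hat\Sigma=n^{-1}\Sigma^{1/2}Z^TZ\Sigma^{1/2},\qquad \Sigma^*=n^{-1}\Sigma^{1/2}Z^TDZ\Sigma^{1/2}.$$
Here $D=\operatorname{diag}(\omega_1,\ldots,\omega_N)$ has nonincreasing, nonnegative entries, and $Z$ is an independent $N\times p$ standard normal matrix. Write $Z=(Z_1,Z_2)$, where $Z_1$ has $d$ columns. For a symmetric matrix $\Omega$, put
$$W_\Omega=\gamma^{-1/2}(n^{-1}Z^T\Omega Z-I).$$

Call an event *likely* if its complement has probability $o(1/\log p)$. In §§A.3–A.5, the symbols $o$, $O$, $\asymp$ and $\to$, when applied to random quantities, denote deterministic bounds valid on a likely event. By a diagonal argument, $\xi_n=o(1)$ whenever $|\xi_n|\le\epsilon$ is likely for every $\epsilon>0$.

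**Lemma 2.** *For fixed integers $m\geq1$ and fixed $0<\delta<1$,*
$$\omega_m/\ell_n\to1,\quad \operatorname{tr}D=n+O(1),\quad \operatorname{tr}D^2=2n+O(n^{3/4}),\quad \operatorname{tr}D^m=O(n).$$
*It is likely that at least $n/3$ of the $\omega_i$ vanish and at most $n^{1-\delta/2}$ exceed $\delta\ell_n$. Also, $E\omega_1^4=O(\ell_n^4)$.*

*Proof.* The $\omega_i$ interlace the ordered counts, and $\operatorname{tr}D=n-\sum w_i^2/n$. Each count is binomial with parameters $n$ and $1/n$. Its moments are bounded, $Ew_i^2=2-1/n$, $\operatorname{pr}(w_i=0)\to e^{-1}$, and $\operatorname{pr}(w_i>a\ell_n)=n^{-a+o(1)}$ for $a>0$. Increasing functions of distinct counts are negatively correlated (Joag-Dev & Proschan, 1983). The Markov and Chebyshev inequalities therefore give the likely statements, with polynomially small exceptional probabilities. For the last claim, take $a=6$ and use $w_i\le n$. ∎

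Unless stated otherwise, we condition on a matrix $D$ with these properties. We use three known facts.

First, for standard normal $\xi$, the inequality $|\xi^T\Omega\xi-\operatorname{tr}\Omega|\le2\|\Omega\|_Fx^{1/2}+2\|\Omega\|x$ fails with probability at most $2e^{-x}$; see Boucheron et al. (2013, Example 2.12). Integration and a net of the unit sphere give, respectively,
$$\|\xi^T\Omega\xi-\operatorname{tr}\Omega\|_{L^r}\le C_r\|\Omega\|_F, \tag{A4}$$
$$\|Z^T\Omega Z-(\operatorname{tr}\Omega)I\|\le C\{\|\Omega\|_F(p+x)^{1/2}+\|\Omega\|(p+x)\}, \tag{A5}$$
the latter with probability at least $1-2e^{-x}$. Inequality (A4) also holds for $\xi$ uniform on the sphere whose squared radius is the dimension. To see this, reduce to $\operatorname{tr}\Omega=0$ and use the independence of the length and direction of a normal vector.

Secondly, if $p\le N$, the singular values of $Z$ lie within $p^{1/2}+x$ of $N^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence $\|W_I\|\le2+o(1)$ when $\gamma\to0$.

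Thirdly, suppose that $\log p\asymp\log n$, and let $p'=p-d$. Theorem 2.10 of Bloemendal et al. (2014) implies that, with probability $1-O(n^{-1})$, the $i$th eigenvalue of $(Np')^{-1/2}Z_2^TZ_2$ is within $p^{-1/2}$ of its Marchenko–Pastur quantile for all $i\le\min(N,p')/2$. That quantile lies at distance of order $(i/p)^{2/3}$ below the upper edge. By interlacing,
$$\mu_{d+1}=(1+\gamma^{1/2})^2+o(\gamma^{1/2}),\qquad \mu_{d+1}-\mu_{q+1}\asymp\gamma^{1/2}(\log p)^{-2/3}. \tag{A6}$$

**Lemma 3.** *We have $\lambda_1(W_D)\le\{1+o(1)\}(\bar c_n+2/\bar c_n)$.*

*Proof.* We use a Gaussian comparison of the kind in Gordon (1985). Index two processes by $u=D^{1/2}y$ and $v$, where $\|y\|=\|v\|=1$:
$$u^TZv+\|u\|\xi_0,\qquad u^T\xi+\|u\|v^T\xi'.$$
Here $\xi_0,\xi,\xi'$ are independent standard normal. The variances agree, and the covariance of the first process exceeds that of the second by $(\|u\|\|u'\|-u^Tu')(1-v^Tv')\ge0$. By Slepian's inequality, the maximum $\mathcal M$ of the second is stochastically larger than that of the first. Restricting to $\xi_0\ge0$ gives $\operatorname{pr}(\|D^{1/2}Z\|>a)\le2\operatorname{pr}(\mathcal M>a)$.

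Let $s=(1+\epsilon)\bar c_n$ and $x=\|\xi'\|^2/(ns\gamma^{1/2})=\{1+o(1)\}\gamma^{1/2}/s$. Then $x\to0$ and $x\omega_1\le(1+\epsilon)^{-1}+o(1)$. Since $\sum_i y_i^2(1-x\omega_i)+x\|u\|^2=1$, the Cauchy–Schwarz inequality gives
$$\frac{\mathcal M^2}{n}\le s\gamma^{1/2}+\frac1n\sum_i\frac{\omega_i\xi_i^2}{1-x\omega_i}.$$
By Chebyshev's inequality, $n^{-1}\sum_i\omega_i^m\xi_i^2$ equals $1+o(\gamma^{1/2})$, $2+o(1)$ and $O(1)$ for $m=1,2,3$. Expanding the denominator bounds the right side by $1+\gamma^{1/2}\{s+2/s+o(1)\}$. Let $\epsilon\downarrow0$. ∎

### A.4. Proof of Theorem 3 when $c_n$ is bounded

Let $c_n\to c<\infty$ and $\bar c=\max(2^{1/2},c)$. Then $\gamma=O(\ell_n^{-2})$ and $\theta_1=O(1)$. Set $\eta=(\log p)^{-3/2}$, so that $\gamma(\log p)^{1/4}=o(\eta)$.

By (A5), $W_I$ and $W_D$ have bounded norms. For $\Omega=I,D^2,(D-I)^2$, with $v=1,2,1$ respectively,
$$\|n^{-1}Z^T\Omega Z\|=O(1),\qquad \|n^{-1}Z^T\Omega Z-vI\|_F^2=o(p\eta). \tag{A7}$$
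The first bound follows from (A5). For the second, (A4) shows that $\|n^{-1}\{Z^T\Omega Z-(\operatorname{tr}\Omega)I\}\|_F^2$ has $L^8$ norm $O(p\gamma)$. It therefore exceeds $p\gamma(\log p)^{1/4}$ with probability $O(\log^{-2}p)$. Also, $n^{-1}\operatorname{tr}\Omega=v+O(n^{-1/4})$.

For a symmetric matrix $J$, put $\psi(z;J)=p^{-1}\operatorname{tr}(z-J)^{-1}$. By interlacing, a perturbation of rank $r$ or a compression of codimension $r$ changes this by at most $\pi r/(p\operatorname{Im}z)$.

For $v=1,2$, let $\psi_v$ be the corresponding transform of the semicircle law with variance $v$. It is uniformly continuous on the closed upper half-plane and satisfies
$$\psi_v=(z-v\psi_v)^{-1},\qquad |\psi_v|\le1,\qquad \psi_v(s+v/s)=1/s\quad(s\ge v^{1/2}).$$

**Lemma 4.** *Let $J$ and $R$ be deterministic, with $J$ symmetric of order at most $p$, $\|R\|=O(1)$ and $\|RR^T-vI\|_F^2=o(p\eta)$. Let $b=p^{-1/2}R\xi$, with $\xi$ normal or spherical as in (A4). With probability $1-O(p^{-3})$, uniformly over $\operatorname{Im}z\ge\eta$,*
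$$|b^T(z-J)^{-1}b-v\psi(z;J)|\le o(1)\{1+|\psi(z;J)|\}.$$

*Proof.* There are at most $p$ nonzero spectral projections $\Pi$ of $J$ associated with intervals $(-\infty,x]$. By (A4) with $r=24$, all satisfy $|b^T\Pi b-p^{-1}\operatorname{tr}(RR^T\Pi)|\le p^{-1/3}$ with the stated probability. Integration by parts shows that $b^T(z-J)^{-1}b$ is within $\pi p^{-1/3}/\eta$ of $p^{-1}\operatorname{tr}\{RR^T(z-J)^{-1}\}$. Since $p^{-1}\|(z-J)^{-1}\|_F^2\le|\psi(z;J)|/\eta$, the Cauchy–Schwarz inequality lets us replace $RR^T$ by $vI$ at a cost of $o(1)|\psi(z;J)|^{1/2}$. ∎

We apply this lemma conditionally, and extend it to finitely many columns by polarization. When $b$ is bounded, it also applies at a real point $x$ separated from the spectrum of $J$, by comparison with $x+i\eta$.

**Lemma 5.** *Uniformly over $\operatorname{Im}z\ge\eta$, $\psi(z;W_I)-\psi_1(z)\to0$ and $\psi(z;W_D)-\psi_2(z)\to0$. For fixed $m$, $\lambda_m(W_D)\to\bar c+2/\bar c$.*

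*Proof.* We use the standard self-consistent equation argument for local laws; see Bloemendal et al. (2014). Let $(\Omega,v)$ be $(I,1)$ or $(D,2)$, and write $\psi=\psi(z;W_\Omega)$. By (A4), the diagonal entries of $W_\Omega$ are uniformly $o(1)$. The rest of column $j$ has the form in Lemma 4, with $R=n^{-1/2}Z_{-j}^T\Omega$, where $Z_{-j}$ omits column $j$. By (A7), Schur's formula and a union bound,
$$\psi=p^{-1}\sum_j(z-v\psi+\epsilon_j)^{-1},\qquad \max_j|\epsilon_j|\le o(1)(1+|\psi|).$$

Fix $0<\delta\le1/12$, and let $\tilde\psi_v=1/(v\psi_v)$ be the other root of the quadratic equation for $\psi_v$. If $|\psi-\psi_v|\le3\delta$, then $|z-v\psi|\ge1/2$, and so
$$v|\psi-\psi_v|\,|\psi-\tilde\psi_v|=|\psi(z-v\psi)-1|=o(1).$$
Move $z$ down a vertical line from infinity, where $\psi-\psi_v$ vanishes. The distance $|z^2-4v|^{1/2}/v$ between the roots decreases along the line. While this distance is at least $2\delta$, the display prevents $|\psi-\psi_v|$ from reaching $\delta$. Afterwards, it prevents $|\psi-\psi_v|$ from reaching $3\delta$. This proves the first assertion.

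If $c\le2^{1/2}$, the second assertion follows from the semicircle limit and Lemma 3. Otherwise write $W_D=W'+\Xi\Xi^T$, where the $m$ columns of $\Xi$ are the first $m$ rows of $Z$ multiplied by $(\gamma^{1/2}\omega_i/p)^{1/2}$. Let $W''\preceq W'$ be obtained by truncating the eigenvalues from above at $2^{3/2}$. It is independent of $\Xi$ and has the same semicircle limit. For $x=s+2/s$ with $2^{1/2}<s<c$, Lemma 4 gives
$$\Xi^T(x-W'')^{-1}\Xi\to(c/s)I_m.$$
Since $c/s>1$, the matrix $W''+\Xi\Xi^T$, and hence $W_D$, has at least $m$ eigenvalues above $x$. Let $s\uparrow c$ and use Lemma 3. ∎

Define
$$H=\gamma^{-1/2}(\hat\Sigma-I)=\operatorname{diag}(t_1,\ldots,t_d,0,\ldots,0)+\Sigma^{1/2}W_I\Sigma^{1/2}.$$
Define $H^*$ likewise from $\Sigma^*$ and $W_D$, and put $h_i=\lambda_i(H)$. Then $\|H^*-H\|=O(1)$. The transform limits in Lemma 5 hold for $H$ and $H^*$, and for their compressions of bounded codimension.

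We partition these matrices as
$$\begin{pmatrix}K&\Xi^T\\ \Xi&J\end{pmatrix},\qquad\text{and put}\qquad \Phi(z)=z-K-\Xi^T(z-J)^{-1}\Xi. \tag{A8}$$
The leading block of the resolvent is $\Phi(z)^{-1}$. For real $x>\lambda_1(J)$, the number of eigenvalues above $x$ equals the number of negative eigenvalues of $\Phi(x)$. This method of locating outliers follows Paul (2007) and Benaych-Georges & Nadakuditi (2011). Limits like those in the next lemma are known for extreme aspect ratios (Feldman, 2023); we include a proof that allows signals of different orders.

**Lemma 6.** *We have $h_{d+1}\to2$, $h_{q+1}\to2$ and $h_p\to-2$. For $j\le d$, $h_j=t_j+O(1)$, and $h_j=2+\beta(t_j)+o(1)$ if $t_j$ is bounded.*

*Proof.* Interlacing gives $h_{d+1}\le\|W_I\|$, and $\Sigma\succeq I$ gives $h_p\ge-\|W_I\|$. The first three limits follow from the semicircle law, because $q=o(p)$. Weyl's inequality gives $h_j=t_j+O(1)$.

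Partition $H$ after coordinate $d$. By (A4), Lemma 4 with $R=n^{-1/2}Z_2^T$, and Lemma 5,
$$\Phi(s+1/s)=\operatorname{diag}(s-t_j-\theta_j/s)+o(1)\qquad(s>1).$$
If $t_j$ is bounded, then $\theta_j\to0$. Counting negative eigenvalues proves the last claim. ∎

To compare the dependent matrices $H$ and $H^*$, we express $H^*$ in the eigenbasis of $H$.

**Lemma 7.** *Let $\mathcal I\subset\{1,\ldots,d+1\}$. Write $H^*$ in the basis $\hat v_1,\ldots,\hat v_p$, and partition it as in (A8) with leading block indexed by $\mathcal I$. Then $\|\Xi\|=O(1)$ and, uniformly over $\operatorname{Im}z\ge\eta$,*
$$K=\operatorname{diag}(h_j)_{j\in\mathcal I}+o(1),\qquad \Xi^T(z-J)^{-1}\Xi=\psi_2(z)\operatorname{diag}(\mu_j)_{j\in\mathcal I}+o(1).$$
*If $\mathcal I=\{1,\ldots,d\}$, then also $\|J\|=O(1)$, $\lambda_1(J)\le\bar c+2/\bar c+o(1)$ and $\Xi^T\Xi=\operatorname{diag}(\mu_j)_{j\le d}+o(1)$.*

*Proof.* The norm bounds follow from $\|H^*-H\|=O(1)$ and Lemma 6. Let
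$$\Lambda=\operatorname{diag}(\mu_i),\qquad \Psi=\Sigma^{1/2}\hat B_p\Lambda^{-1/2},\qquad U=n^{-1/2}Z\Psi.$$
By left orthogonal invariance of $Z$, the matrix $U$ is a uniformly distributed orthonormal frame, independent of $Z^TZ$. In the stated basis,
$$H^*=\operatorname{diag}(h_i)+\gamma^{-1/2}\Lambda^{1/2}U^T(D-I)U\Lambda^{1/2}.$$
The formula for $K$ follows from (A4), since its error has $L^r$ norm $O(p^{-1/2})$ given a bounded $\Lambda$.

Split $U$ and $\Lambda$ into parts 1 and 2 according to $\mathcal I$ and its complement. Given $(\Lambda,U_2)$, the matrix $J$ is fixed, and $U_1$ is a uniform frame in the orthogonal complement of $U_2$. That space has dimension $n\{1+o(1)\}$. Up to a scalar tending to one, each unit combination of the columns of $\Xi\Lambda_1^{-1/2}$ therefore has the form in Lemma 4, with
$$RR^T=\Lambda_2^{1/2}\big[U_2^T(D-I)^2U_2-\{U_2^T(D-I)U_2\}^2\big]\Lambda_2^{1/2}.$$
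Since $\Psi\Psi^T=(n^{-1}Z^TZ)^{-1}$, the singular values of $\Psi$ are $1+O(\gamma^{1/2})$. Moreover, $\|U^T(D-I)U\|=O(\gamma^{1/2})$, $\|\Lambda\|=O(1)$ and $\|\Lambda-I\|_F^2=O(1+p\gamma)$. With (A7), these bounds give $\|R\|=O(1)$ and $\|RR^T-I\|_F^2=o(p\eta)$. Lemmas 4 and 5 yield the resolvent formula. When $J$ is bounded, multiplying that formula by $z$ and taking $z$ large gives the formula for $\Xi^T\Xi$.

Finally, let $\mathcal I=\{1,\ldots,d\}$, and let $u_i$ be the columns of $U$, indexed modulo $p$. Then
$$1+\gamma^{1/2}\lambda_1(J)=\Big\|D^{1/2}\sum_{i\le p-d}\mu_{d+i}u_{d+i}u_{d+i}^T\,D^{1/2}\Big\|.$$
Interlacing gives $\mu_{d+i}\le\lambda_i(n^{-1}Z^TZ)$. The sum is therefore dominated by $\sum_{i\le p}\lambda_i(n^{-1}Z^TZ)u_{d+i}u_{d+i}^T$, which has the law of $n^{-1}ZZ^T$. Thus $\lambda_1(J)$ is stochastically smaller than $\lambda_1(W_D)$, and Lemma 3 applies. ∎

Call $k\in\{1,\ldots,d\}$ *separated* if $\lim t_k/\max(t_{k+1},\bar c_n)>1$. Part (i) of the next lemma is a bootstrap analogue of the noise sensitivity studied by Bordenave et al. (2020).

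**Lemma 8.** (i) *We have $\min_{d<k\le q}f_n^0(k)=1-o_P(1)$.*

(ii) *If $\theta_d\to0$, then $f_n^0(k)\ge m_k-o_P(m_d)$ for $k\le d$, and $f_n^0(k)=m_k+o_P(m_d)$ for separated $k$.*

(iii) *If $\lim t_d<\bar c$, then $1-f_n^0(d)=O_P\{(\log p)^{-3/4}\}$.*

*Proof.* Let $j\le d+1$ have bounded $t_j$, and put $\tau_j=\max(1,\lim t_j)$. By Lemmas 6 and 7, the spectral measure of $H^*$ at $\hat v_j$ converges weakly to the probability measure $\nu_j$ with transform
$$\{z-\tau_j-1/\tau_j-\psi_2(z)\}^{-1}.$$
At $z=s+2/s$, with $s\ge2^{1/2}$, the denominator is the real number $s+1/s-\tau_j-1/\tau_j$. If $\tau_j>2^{1/2}$, the only mass on $[2^{3/2},\infty)$ is an atom at $\tau_j+2/\tau_j$. Its weight is the residue
$$(1-2/\tau_j^2)/(1-1/\tau_j^2)=\rho(\tau_j)^2.$$
Otherwise there is no mass on this interval; when $\tau_j=2^{1/2}$, the denominator has only a square-root zero at the endpoint.

The semicircle law gives $\lambda_q(H^*)\ge2^{3/2}-o(1)$. Hence
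$$\|P_q^*\hat v_j\|\le\rho(t_j)+o(1). \tag{A9}$$
This bound is trivial if $t_j\to\infty$. Taking $j=d+1$ in (A9) and using (A1) gives $E\max_{d<k\le q}(1-V_k)\to0$, which proves (i).

For (ii), suppose first that $t_d$ is bounded, so that $m_d$ is bounded away from zero. The lower bound for $V_k$ follows from (A1) and (A9). Let $k$ be separated. If $t_k\to\infty$, then (A2) gives $V_k\to0$, and also $m_k\to0$.

If instead $t_k$ is bounded, choose $s$ strictly between $\max(\lim t_{k+1},\bar c)$ and $\lim t_k$, and let $x=s+2/s$. Apply Lemma 7 with $\mathcal I=\{1,\ldots,d\}$. The matrix
$$\Phi(x)=\operatorname{diag}(x-h_j-\mu_j/s)+o(1)$$
has exactly $k$ negative eigenvalues, so $I-P_k^*$ is the spectral projection of $H^*$ for $(-\infty,x]$. For fixed nonreal $z$, $\Phi(z)^{-1}$ converges to the diagonal matrix of the transforms of the $\nu_j$, with $\nu_j=0$ when $t_j\to\infty$. The spectrum is bounded below and $x$ is not an atom of any $\nu_j$. Therefore
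$$\hat B_k^T(I-P_k^*)\hat B_k=\operatorname{diag}\{1-\rho(t_j)^2\}_{j\le k}+o(1).$$
As $(1-V_k)^2=\det(\hat B_k^TP_k^*\hat B_k)$, we obtain $V_k=m_k+o(1)$. Since $V_k$ is bounded, these conclusions pass to $f_n^0(k)$ by taking expectations of the errors.

Now suppose that $t_d\to\infty$. For $i\le d$, let $(a^T,b^T)^T$ be the $i$th eigenvector of $H^*$ in the same partition. Its eigenvalue is $x_i=t_i+O(1)$. The two block equations give
$$b=(x_i-J)^{-1}\Xi a=x_i^{-1}\Xi a+O(x_i^{-2}),\qquad (x_i-h_j)a_j=o(1)\quad(j\le d).$$
Using $\mu_j=1+\gamma^{1/2}h_j$ and Lemma 7, we find that $\|\Xi a\|^2=1+\theta_i+o(1)$. Since $\theta_i/t_i^2\le\theta_d/t_d^2$, it follows that
$$\|b\|^2=t_i^{-2}+o(t_d^{-2}).$$
Summing over $i\le k$ gives $e_k\ge\sum_{i\le k}t_i^{-2}-o(t_d^{-2})$. If $k$ is separated, then $a_j=o(1/t_d)$ for $i\le k<j\le d$, so equality holds up to $o(t_d^{-2})$. Because $m_k\sim\frac12\sum_{i\le k}t_i^{-2}$, (A1) gives the required bounds for $V_k$.

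To pass to $f_n^0(k)$ in this case, we need uniform integrability. The variable $(m_k-V_k)_+/m_d$ is bounded by one. For separated $k$ and small $\epsilon>0$, the event $h_k-h_{k+1}\ge\epsilon t_d$ depends only on $S$ and has probability tending to one. On it, (A2) gives $V_k/m_d\le C\|H^*-H\|^2$. Without conditioning on $D$, (A5) and the moment bounds in Lemma 2 and its proof give $E\|H^*-H\|^4=O(1)$. Thus the errors divided by $m_d$ tend to zero in mean on this event, and so do their bootstrap averages. This proves (ii).

For (iii), interlacing and Lemma 5 give
$$\lambda_d(H^*)\ge\lambda_{2d}(W_D)\ge\bar c+2/\bar c-o(1).$$
Apply Lemma 7 with $\mathcal I=\{d\}$. The function $x-\psi_2(x)$ increases on $[2^{3/2},\infty)$. Hence, for each of the leading $d$ eigenvalues $x$ of $H^*$,
$$\operatorname{Re}\Phi(x+i\eta)\ge\bar c+1/\bar c-\tau_d-1/\tau_d-o(1),$$
which is bounded away from zero. The corresponding eigenvector $u$ satisfies
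$$(u^T\hat v_d)^2\le\eta\,|\operatorname{Im}\{\Phi(x+i\eta)^{-1}\}|=O(\eta).$$
By (A1), $E(1-V_d)\le O(\eta^{1/2})+o(1/\log p)$, which proves (iii). ∎

*Proof of Theorem 3 for bounded $c_n$.* Lemmas 6 and 8 give
$$A_n=q\{1+o_P(1)\},\qquad L_n=q\sigma^2\gamma^{1/2}\kappa_n\{1+o_P(1)\}.$$
By (2), $\hat d$ minimizes
$$\tilde g(k)=f_n^0(k)+\{1+o_P(1)\}(h_{k+1}-h_{d+1})/\kappa_n,$$
where the factor in braces does not depend on $k$. In particular, $\tilde g(k)=1-o_P(1)$ uniformly over $k>d$.

If $\lim\theta_d>0$, then $t_d/\kappa_n\to\infty$ and $\Gamma_n\to\infty$. In this case $\tilde g(k)$ diverges for $k<d$, while $\tilde g(d)=o_P(1)$ by (A2), so the estimator is consistent.

Suppose from now on that $\theta_d\to0$. If $\lim t_d\ge\bar c$, Lemmas 6 and 8 give
$$\tilde g(k)\ge\{1+o_P(1)\}G_n(k)+o_P(m_d)\qquad(k\le d), \tag{A10}$$
with equality if $k$ is zero or separated. Recall that $G_n(d)=m_d$. There are three cases.

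*Case 1:* $\lim\Gamma_n>1$. Then $d$ is separated and $\lim m_d<1$. By (A10), $d$ is the unique minimizer with probability tending to one.

*Case 2:* $\lim\Gamma_n<1$ and $\lim t_d\ge\bar c$. Take the smallest $k<d$ with $\lim G_n(k)/G_n(d)<1$. If $k\ge1$ and $t_k/t_{k+1}\to1$, then $G_n(k-1)\le\{1+o(1)\}G_n(k)$, contrary to the choice of $k$. So $k$ is zero or separated. By (A10), $\tilde g(k)<\tilde g(d)$ with probability tending to one.

*Case 3:* $\lim t_d<\bar c$. Then $\tilde g(d)=1-O_P\{(\log p)^{-3/4}\}$. If $\kappa_n\to\infty$, let $k<d$ be the number of divergent $t_j$. It is zero or separated, and $\tilde g(k)=o_P(1)$. If $\kappa_n$ is bounded, then $n=O(p^3)$ and (A6) applies. For some $\epsilon>0$, it gives $\tilde g(q)\le1-\epsilon(\log p)^{-2/3}$ with probability tending to one. Either way, $\operatorname{pr}(\hat d=d)\to0$. ∎

### A.5. Proof of Theorem 3 when $c_n\to\infty$

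Let $\zeta=\gamma\ell_n$. Then $\gamma^{1/2}=o(\zeta)$, and eventually $\zeta\ge1/\ell_n$ and $p\ge n/\ell_n^2$. Also $\kappa_n\to4$. If $\theta_d/\zeta=t_d/c_n$ has a positive limit, the ratios $G_n(k)/G_n(d)$ diverge. It therefore suffices to prove consistency when $\theta_d\ge(1+\epsilon)\zeta$ and failure when $\theta_d\le(1-\epsilon)\zeta$, for fixed $0<\epsilon<1$.

By (A5) and comparison with a diagonal entry, $1-O(\gamma^{1/2})\le\mu_p\le1+o(\gamma^{1/2})$. Also $\mu_1=O(\ell_n)$. Together with (A6), this gives
$$L_n\asymp q\gamma^{1/2},\qquad \Delta_n\asymp(\log p)^{-2/3}. \tag{A11}$$
Assumption 2 holds by invariance, so Theorem 1 gives $q/20\le A_n\le q+1$ with probability tending to one.

For a small fixed $\delta\in(0,1)$, call row $i$ heavy if $\omega_i>\delta\ell_n$. Write $\Sigma^*=S_0+S_1$, where $S_1$ is the contribution of the heavy rows. Partition $\hat\Sigma$, $\Sigma^*$ and $S_0$ after coordinate $d$.

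By Lemma 2 and (A4), each leading block is $\Sigma_1+o(\zeta)$. Each off-diagonal block has squared norm $O\{\gamma(1+\zeta)\}=o(\zeta^2)$. Indeed, if $z$ is a column of $Z_1$ and $\Omega$ is the relevant weight matrix, then $Z_2^T\Omega z$ is conditionally $N(0,\|\Omega z\|^2I)$, and $\|\Omega z\|^2=O(n)$. By (A5), the largest eigenvalue of the lower block is at most $1+o(\zeta)$ for $\hat\Sigma$, and at most $1+C\delta\zeta+o(\zeta)$ for $S_0$, where $C$ is an absolute constant.

For $\Sigma^*$, the leading $d$ eigenvalues of the lower block are $1+\zeta+o(\zeta)$. Lemma 3 gives the upper bound. For the lower bound, compress to the span of the first $d$ rows of $Z_2$. Those rows contribute at least $\{1-o(1)\}\zeta I$. The other rows are independent of this span and contribute $I+o(\zeta)$.

Suppose that $\theta_d\ge(1+\epsilon)\zeta$. Comparing $\hat\Sigma$ and $\Sigma^*$ with their block diagonal parts by (A2) shows that $\hat P_d-P\to0$ and $P_d^*-P\to0$. Thus $f_n^0(d)=o_P(1)$. By Theorem 1 and (A11), expression (2) is at least $b_0-o_P(1)$ for all $k>d$. For $k<d$ it diverges, since $\mu_d-\mu_{d+1}\ge\zeta$ on a likely event and $\zeta/\gamma^{1/2}\to\infty$. This proves consistency.

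Suppose instead that $\theta_d\le(1-\epsilon)\zeta$. Choose $\delta$ with $C\delta\le1-\epsilon$, and set
$$x_0=1+(1-\epsilon/2)\zeta,\qquad x_1=1+(1-\epsilon/4)\zeta.$$
It is likely that $\lambda_d(S_0)\le x_0$, $\|\hat\Sigma\|\le\ell_n^2$ and $\lambda_d(\Sigma^*)\ge x_1$.

When the first two conditions hold, choose a unit vector $y$ in the span of $\hat B_d$ that is orthogonal to the eigenvectors of $S_0$ with eigenvalues above $x_0$. There are at most $d-1$ of these. Otherwise put $y=0$. We take $y$ to be a measurable function of $(\hat\Sigma,S_0)$. The vectors $a_k=S_0^ky$ satisfy $\|a_k\|\le x_0^k$.

Let $u$ be a unit eigenvector of $\Sigma^*$ with eigenvalue $x\ge x_1$. Iterating $xu^T=u^TS_0+u^TS_1$, and using $u^TS_1u\le x$, gives
$$|u^Ty|=\Big|\sum_{k\ge0}x^{-k-1}u^TS_1a_k\Big|\le\sum_{k\ge0}x_1^{-k}(a_k^TS_1a_k)^{1/2}. \tag{A12}$$

The pair $(\hat\Sigma,S_0)$, and hence each $a_k$, is unchanged when we permute the rows of $Z$ that are heavy or have weight zero. There are at least $n/3$ such rows, of which at most $n^{1-\delta/2}$ are heavy. By exchangeability,
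$$E(a_k^TS_1a_k\mid D)\le3\omega_1n^{-\delta/2}E(a_k^T\hat\Sigma a_k\mid D)\le3\omega_1n^{-\delta/2}\ell_n^2x_0^{2k}.$$
Since $x_1/(x_1-x_0)=O(\ell_n)$, the right side of (A12) has conditional mean $O(\ell_n^{5/2}n^{-\delta/4})$. By (A1), $E(1-V_d)=o(1/\log p)$.

At $k=q$, expression (2) is therefore at most $o_P(1/\log p)-A_n\Delta_n/q$. By (A11), this is negative with probability tending to one. ∎

### A.6. Proofs of the corollaries

*Proof of Corollary 1.* For $t\ge1$, we have $1/(2t^2)\le1-\rho(t)\le2/t^2$ and $\beta(t)\le t$. For $t\ge2$, we have $\beta(t)\ge t/4$. Since $\gamma^{1/2}\ell_n/q\to0$,
$$\kappa_n\asymp1+\gamma^{-3/2}n^{-1}\log p.$$
If $\lambda_d\ge C_2r_n$ with $C_2$ large, then $t_d\ge2\bar c_n$ and $G_n(k)/G_n(d)\ge t_d^3/(8d\kappa_n)\ge2$ for $k<d$.

Suppose that $\lambda_d\le C_1r_n$ with $C_1$ small. If $t_d\le2^{-1/2}\bar c_n$, then $\Gamma_n\le2^{-1/2}$. Otherwise $t_d>1$ and $\lambda_d\le2C_1(n^{-1}\log p)^{1/3}$, so $t_d^3/\kappa_n=O(C_1^3)$. Let $k$ be the number of indices with $t_j>2t_d$. For $C_1$ small enough,
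$$G_n(d)-G_n(k)\ge\frac{\rho(2)^d}{2t_d^2}-\frac{2t_d}{\kappa_n}\ge\frac{\rho(2)^d}{4t_d^2}\ge\frac{\rho(2)^d}{8d}G_n(d).$$
Hence $\limsup\Gamma_n<1$. ∎

*Proof of Corollary 2.* In (i), $t_d/c_n=\lambda_d/(\sigma^2\gamma\ell_n)$. If this ratio stays above one, then $t_d$ and $t_d/\kappa_n$ diverge, and so do the other ratios in $\Gamma_n$.

For (ii) and (iii), Corollary 1 lets us assume that $\lambda_1\asymp\lambda^\circ$. In (ii), $c_n\to0$, $t_1\to\infty$ and $\kappa_n\sim(q\sigma^2\gamma^{1/2})^{-1}$. Thus $\Gamma_n\sim2t_1^3/\kappa_n\sim(\lambda_1/\lambda^\circ)^3$. In (iii), $\kappa_n\to4$, and $\beta(t)/[4\{1-\rho(t)\}]$ increases strictly through one at $t_0>2^{1/2}$. ∎

*Proof of Corollary 3.* Write $\hat M=\hat\Sigma^{-1/2}\hat C\hat C^T\hat\Sigma^{-1/2}$, where the columns of $\hat C$ are the centred slice means multiplied by the square roots of the slice proportions. Let $C$ and $C^*$ be its population and bootstrap versions. Second moments give $\|\hat C-C\|+\|C^*-C\|=O_P(\gamma^{1/2})$. Lemma 2 and (A5) give $\|\hat\Sigma-I\|+\|\Sigma^*-I\|=o_P(1)$. Hence Assumption 3 holds and $\hat\lambda_{d+1}=O_P(\gamma)$. Assumption 2 holds by invariance.

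With probability tending to one, all slices are occupied. Given such labels, the lower block of $n\hat C\hat C^T$ is a standard Wishart matrix of order $p-d$, with a fixed number of degrees of freedom that is at least $d+1$. Its nonzero eigenvalues are $p\{1+o_P(1)\}$, so interlacing gives $\hat\lambda_{d+1}\ge\{1-o_P(1)\}\gamma$.

Finally, $\hat M$ has bounded rank, so $\hat\lambda_{q+1}=0$ eventually and $L_n\to1+\operatorname{tr}M$ in probability. Thus $\Delta_n$ is of exact order $q\gamma\sim p^2/(n\log p)$ in probability, and Theorem 2 applies. ∎
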